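# Tight Regret–Synchronization Trade-offs for Deterministic Iterate-Averaging Methods with Exp-Concave Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Chu's distributed online Newton step, agents average their iterates in every round but keep their curvature matrices private. We determine how small the regret of such a scheme can be. We consider all deterministic methods in which each agent adds to the average an arbitrary step, computed from the values, gradients and Hessians it has observed but not from the iterates. In addition, the agents may pool all observations and iterates at most $b$ times, at moments of their choice. The losses are smooth, Lipschitz and exp-concave on the unit ball of $\mathbb R^d$. For fixed $b$, $d$ and a fixed network of at least two agents with a spectral gap, the minimax network regret over $T$ rounds is
$$\Theta\big(T^{\min\{1/2,\ d/(b+d+1)\}}\big).$$
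Thus, with fewer than $d$ synchronizations, no method in the class improves on the rate of gradient descent. For $T$ large relative to $d$, order $d\log T$ synchronizations are necessary and sufficient for regret $O(d\log T)$. An example shows that Chu's algorithm itself can have linear regret.

## 1. Introduction

In distributed online optimization, agents repeatedly choose decisions, observe private losses and communicate with their neighbors. Their aim is to do nearly as well on the total loss as the best fixed decision. Distributed gradient descent attains regret $O(\sqrt T)$ on convex losses [3]. A single learner can do much better on exp-concave losses, where the online Newton step attains $O(d\log T)$ [2].

Chu [1] proposed a direct combination of the two methods. Each agent averages the iterates of its neighbors and then takes a Newton step, using a matrix built from its own gradients. The design is attractive because no optimizer state is transmitted, and it is also used in distributed versions of Adam [4]. A logarithmic regret bound is claimed in [1], but Section 6 shows that it fails.

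The failure of one step rule leaves two questions open. Can another private rule, perhaps one using exact Hessians or momentum, recover the fast rate? If not, how often must the agents share their state?

This paper makes two contributions. (i) We prove a lower bound for every deterministic iterate-averaging method whose steps, between synchronizations, do not read the iterates. Step rules and synchronization times are otherwise arbitrary. Without synchronization the bound is $\Omega(\sqrt T)$, already for two agents in one dimension. (ii) We give an event-triggered Newton method that matches this bound for every fixed dimension and synchronization budget. Within this class, we also find the order of the budget needed for logarithmic regret.

Section 2 discusses related work and Section 3 defines the model. Section 4 presents the algorithm. Section 5 states and proves the main theorems, Section 6 gives the example, and Section 7 concludes.

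## 2. Related Work

Nearly optimal decentralized regret bounds for convex and strongly convex losses were obtained by Wan et al. [6]. For exp-concave losses, Qiu, Zhang and Wan [5] attain $O(nd(1-\sigma)^{-1/2}\log^2T)$ with $n$ agents and spectral gap $1-\sigma$. They also prove a lower bound of order $nd(1-\sigma)^{-1/2}\log(T/n)$. Their method gossips gradients throughout the run. Our polynomial lower bounds quantify what is lost without such an exchange.

The closest negative results concern particular algorithms. Chen et al. [7] showed that the method of [4] can fail to converge because the agents' adaptive step sizes differ, and repaired it by gossiping those step sizes. A related example for periodic averaging appears in [8]. Our example in Section 6 uses the same mechanism. To our knowledge, no earlier lower bound covers all private step rules or determines the dependence on the number of synchronizations.

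Several of our tools are familiar. Counting matrix updates by a determinant comes from rarely switching and distributed linear bandits [9, 10]. The quadratic minimized at a synchronization is built from the surrogates of [2]. Repeating a random loss over a block is standard for delayed feedback [12], and blockwise two-point testing is used for tracking problems in [11]. The new step is to couple two runs that one agent cannot distinguish, so that its response in one run becomes a moving target for another agent in the other.

## 3. Preliminaries

### 3.1. Notation and Assumptions

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$. For $H\succ0$, write $\|x\|_H^2=x^\top Hx$, and let $\Pi^H$ be the projection onto $\mathcal X$ in this norm.

Fix $L,\Lambda,\alpha>0$. As in [1], an admissible loss $f$ is strictly convex and twice continuously differentiable, and on $\mathcal X$ it satisfies
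$$\|\nabla f\|\le L,\qquad \alpha\nabla f\nabla f^\top\preceq\nabla^2f\preceq\Lambda I .$$
The lower bound on the Hessian says that $e^{-\alpha f}$ is concave. Put $\beta=\frac12\min\{1/(8L),\alpha\}$.

**Lemma 1** ([2, Lemma 3]). *For admissible $f$ and $x,u\in\mathcal X$,*
$$f(x)-f(u)\le\langle\nabla f(x),x-u\rangle-\tfrac\beta2\langle\nabla f(x),x-u\rangle^2 .$$

### 3.2. The Distributed Online Optimization Problem

There are $n\ge2$ agents and a doubly stochastic matrix $P=(p_{ij})$ with $\sigma=\|P-\mathbf 1\mathbf 1^\top/n\|_2<1$. In round $t$, agent $i$ holds $x_i(t)\in\mathcal X$ and receives an admissible loss $f_{t,i}$. We use the standard network regret [5, 6]:
$$R_T=\max_k\max_{u\in\mathcal X}\sum_{t=1}^T\sum_{i=1}^n\big(f_{t,i}(x_k(t))-f_{t,i}(u)\big).$$
In [1], each loss is instead evaluated at its owner's iterate. Agents that never communicate can make that quantity logarithmic, so it does not measure cooperation. Our theorems concern $R_T$, while the example in Section 6 covers both notions.

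**Definition 1.** In a *$b$-synchronization method*, each agent keeps a record, and round $t$ proceeds as follows.

1. Agent $i$ appends to its record the value, gradient and Hessian of $f_{t,i}$ at $x_i(t)$.
2. On the basis of its record, any agent may call a synchronization. If one does, and fewer than $b$ have occurred, all observations and iterates of all agents up to round $t$ are appended to every record.
3. Agent $i$ computes a vector $v_i(t)$ and a matrix $A_i(t)\succ0$ from its record, and moves to
$$x_i(t+1)=\Pi^{A_i(t)}\Big(\sum_jp_{ij}x_j(t)-v_i(t)\Big).\tag{1}$$

The initial points and all rules are deterministic. They may depend on $i,t,T$ and the problem parameters, and are otherwise arbitrary.

The algorithms of [1, 3, 4] have $b=0$. The essential restriction is that iterates enter the records only at synchronizations. Some such restriction is needed, since a real-valued iterate can encode any message.

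Let $R_T^*(b)$ be the infimum, over $b$-synchronization methods, of the worst-case value of $R_T$. It is nonincreasing in $b$.

## 4. An Event-Triggered Distributed Newton Step

### 4.1. Algorithm

Write $g_i(t)=\nabla f_{t,i}(x_i(t))$ in this section. The agents use a common matrix $H$ that is frozen during each epoch.

> **Algorithm 1.** Input: $\lambda\ge1$ and $\rho\in(0,\infty]$. Set $H=\lambda I$ and $x_i(1)=0$.
>
> In round $t$, let $E$ be the set of rounds of the current epoch, including $t$.
>
> 1. Put $y_i(t)=\sum_jp_{ij}x_j(t)$ and $\tilde x_i(t+1)=\Pi^H\big(y_i(t)-H^{-1}g_i(t)\big)$.
> 2. Agent $i$ calls a synchronization if $\sum_{s\in E}\|g_i(s)\|^2_{H^{-1}}\ge\rho$.
> 3. If nobody calls, set $x_i(t+1)=\tilde x_i(t+1)$.
> 4. Otherwise all agents move to the minimizer $x'$ over $\mathcal X$ of
> $$\psi(x)=\sum_i\|\tilde x_i(t+1)-x\|_H^2+\beta\sum_{s\in E}\sum_i\langle g_i(s),x_i(s)-x\rangle^2 .$$
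> They replace $H$ by $H'=H+\frac\beta n\sum_{s\in E}\sum_ig_i(s)g_i(s)^\top$ and begin a new epoch.

### 4.2. Algorithm Analysis

Step 4 has the form (1) with $v_i(t)=y_i(t)-x'$, which is available after synchronization. This move is useful because the new curvature was collected at past iterates, which may be far from the current ones.

**Lemma 2.** *Let $\Gamma=\sum_{t,i}\|g_i(t)\|^2_{H^{-1}}$, where each round uses the matrix of its epoch. Algorithm 1 satisfies $R_T\le n\lambda/2+C_0\Gamma$, where $C_0$ depends only on $n,\sigma,\Lambda$. If $\rho<\infty$, its number $N$ of synchronizations satisfies*
$$(1+\beta\rho/n)^N\le(1+\beta L^2T/\lambda)^d,\qquad \Gamma\le n(N+1)(\rho+L^2).\tag{2}$$

The proof is in Appendix A.

## 5. Regret Analysis

We now state the main results. Constants may depend on $n,\sigma,L,\Lambda,\alpha$.

**Theorem 1.** *Fix $d\ge1$ and $b\ge0$, and put $\theta=\min\{1/2,\ d/(b+d+1)\}$. There are $c,C>0$, which may also depend on $d$ and $b$, such that for all sufficiently large $T$,*
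$$cT^\theta\le R_T^*(b)\le CT^\theta .$$

**Theorem 2.** *There are $c,C>0$, independent of $d,b,T$, with the following properties. If $b\ge d$, then*
$$R_T^*(b)\le C\,b\,T^{d/b}.$$
*If $T\ge Cd^6$ and $d\le b\le c\,d\log T$, then*
$$R_T^*(b)\ge c\,b\,T^{cd/b}.$$

In one dimension, budgets $b=0,1,2,\dots$ give the rates $T^{1/2},T^{1/3},T^{1/4},\dots$. In dimension $d$, the first $d-1$ synchronizations do not improve the exponent.

By Theorem 2, $\lceil d\log T\rceil$ synchronizations give regret $O(d\log T)$. A budget of $\eta\,d\log T$ in the stated range forces regret at least $c\eta e^{c/\eta}d\log T$, and this coefficient is unbounded as $\eta\to0$.

The idea of the lower bound is as follows. Agent 1 sees a weak gradient that persists for a while, and it cannot tell whether agent 2 is idle or has a noisy, strongly curved loss. If agent 1 ignores the gradient, the network has regret when agent 2 is idle. If it reacts, it displaces the average iterate faster than a noisy agent 2 can detect.

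To make this precise, fix a method and a horizon $T$. For $\|g\|\le4$, put
$$\phi_g(y)=\langle g,y\rangle+\tfrac1{32}\langle g,y\rangle^2 .$$
Call $t$ a *contact round* if $\|x_i(t)\|=1$ for some $i$. A *history* assigns to each agent, in each of at most $T$ initial rounds, a vector $g_i(t)$ of norm at most 4. It defines losses recursively by
$$f_{t,i}(x)=\nu\Big[\phi_{g_i(t)}(x-x_i(t))+\frac{\|x-x_i(t)\|^2}{2T}+\mathbf 1\{i=2,\ t\text{ is a contact round}\}\frac{\|x\|^2}2\Big],\tag{3}$$
where $\nu=\min\{L/9,\Lambda/3,1/(41\alpha)\}$. As the method is deterministic, this is a fixed loss sequence.

Write $\bar x=\frac1n\sum_ix_i$. We use two facts.

**(F1)** Except for agent 2 in a contact round, the observation of agent $i$ is determined by $g_i(t)$.

**(F2)** If $t+1$ is not a contact round, then $\bar x(t+1)=\bar x(t)-\frac1n\sum_iv_i(t)$.

Fact (F2) holds because $P$ preserves the mean, and the projection of an exterior point lies on the boundary.

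Define the *score* of a history by
$$Q(u)=\sum_{t,i}\Big[\frac1n\sum_k\phi_{g_i(t)}(x_k(t)-x_i(t))-\phi_{g_i(t)}(u-x_i(t))\Big]+\frac{\#\{\text{contact rounds}\}}{4n}.$$
This is a quadratic in $u$ with Hessian $-M$, where $M=\frac1{16}\sum_{t,i}g_i(t)g_i(t)^\top$.

**Lemma 3.** *For every history and every $u$ with $\|u\|^2\le1/(2n)$, the worst-case regret of the method is at least $\nu(Q(u)-2n)$.*

*Proof.* On $\mathcal X$, the three terms in the bracket of (3) have gradients of norm at most $6,2,1$, and Hessians at most $I$. They satisfy $\nabla f\nabla f^\top\preceq c\,\nabla^2f$ with $c=36,4,1$, respectively. By Cauchy–Schwarz, their sum satisfies this with $c=41$. The second term is strictly convex. Hence the losses are admissible.

Extend the history to $T$ rounds by zero vectors, which does not decrease $Q$. Bound the maximum over $k$ in $R_T$ from below by the average. The second term of the bracket contributes at least $-2n$ in total. In each contact round, the third contributes at least $\frac1{2n}-\frac{\|u\|^2}2\ge\frac1{4n}$. ∎

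The next lemma is the core of the argument. Put
$$\varepsilon=\frac1{48n^2},\qquad\kappa=\frac1{32n^2},\qquad C_1=\frac8{\varepsilon^2}.$$

**Lemma 4.** *Consider a history with score $Q$ and a positive definite $H\succeq M$. Let $e$ be a unit vector, $K\ge1$ an integer, and $V=1/(e^\top H^{-1}e)$. Suppose that $\|u\|+4\sqrt{K/\lambda_{\min}(H)}\le1$ and that at least $C_1KV$ rounds remain.*

*Then there are an extension of the history, with score $Q'$, and a point $u'$ such that:*

1. *the extension has at most $C_1KV$ rounds and increases $M$ by at most $C_1KV\,ee^\top$;*
2. *$\|u'-u\|\le4\sqrt{K/\lambda_{\min}(H)}$;*
3. *$Q'(u')-Q(u)\ge\kappa K-K\cdot\mathbf 1\{\text{the extension contains a synchronization}\}$.*

*Proof.* Note that $V\ge\lambda_{\min}(H)\ge1$. Put $\ell=\lceil2V/\varepsilon^2\rceil$ and $a=\varepsilon/\sqrt\ell$, so that
$$a^2\ell=\varepsilon^2,\qquad 2V\le a^2\ell^2\le3V.$$
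Write $z_i(t)=\langle e,x_i(t)-u\rangle$, and let $\bar z(t)$ be the average over $i$.

**Step 1: two coupled runs.** We construct two random extensions, a quiet run I and a noisy run II, one window at a time. Number the rounds of the current window $1,2,\dots$. Say that a run is *interrupted by $m$* if it has a synchronization in rounds $1,\dots,m$ or a contact among rounds $2,\dots,m+1$.

At the start of a window, simulate two continuations of run I. In continuation $s\in\{\pm1\}$, agent 1 receives $ase$ in every round and the other agents receive 0. Put
$$r(t)=\tfrac12\big(\bar z^{+}(t)-\bar z^{-}(t)\big),$$
so that $r(1)=0$. Let $m$ be the least positive integer for which one of the following holds:

- (A) $m=\ell$;
- (B) one of the two simulations is interrupted by $m$;
- (C) $\sum_{t\le m+1}r(t)^2\ge1$.

By minimality, $\sum_{t\le m}r(t)^2<1$.

Only now draw a fair sign $s$. The window has $m+1$ rounds. In both runs, agent 1 receives $ase$ in rounds $1,\dots,m$ and 0 in round $m+1$. In every round of run II, agent 2 receives $4\xi_te$, where $\xi_t\in\{\pm1\}$ has conditional mean $z_2(t)/4$, computed in that run. This is possible since $|z_2(t)|\le2$. All other vectors are 0.

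Let $S$ be the sum of $asm$ over the completed windows. Stop both runs after the first window at whose end one of the following holds: $K$ windows are complete, $S^2\ge2KV$, or a synchronization has occurred in either extension.

There are at most $K(\ell+1)\le4KV/\varepsilon^2$ rounds, and each adds at most $2ee^\top$ to $M$. This proves claim 1 for both runs.

Take $u'=u-SH^{-1}e$ in run I and $u'=u$ in run II. We have $|S|\le\sqrt{2KV}+\sqrt{3V}\le4\sqrt{KV}$ and $\|H^{-1}e\|^2\le1/(V\lambda_{\min}(H))$. This proves claim 2, and in particular $u'\in\mathcal X$.

Let $G_{\rm I},G_{\rm II}$ be the values of $Q'(u')-Q(u)$ in the two runs. For a given window, let $c_{\rm I},c_{\rm II}$ be its numbers of contact rounds.

**Step 2: the quiet run.** Since $M\preceq H$, the old score satisfies
$$Q(u')-Q(u)\ge-S\langle\nabla Q(u),H^{-1}e\rangle-\frac{S^2}{2V}.$$
A round in which agent 1 receives $ase$ adds to the score at $u'$, apart from the contact term, at least
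$$as\langle e,\bar x(t)-u'\rangle-\frac{a^2}8=as\,\bar z(t)+\frac{asS}V-\frac{a^2}8 .$$
The middle terms sum to $S^2/V$. Conditionally on the earlier windows,
$$\mathbb E\sum_{t\le m}as\,\bar z(t)=a\sum_{t\le m}r(t)\ge-a\sqrt\ell=-\varepsilon .$$

Each $m$ is chosen before its sign, and the number of windows is a bounded stopping time. Hence $\mathbb ES=0$ and $\mathbb ES^2=\mathbb E\sum_{\rm windows}a^2m^2$. Splitting $S^2/(2V)$ into two halves gives
$$\mathbb EG_{\rm I}\ge\mathbb E\frac{S^2}{4V}+\mathbb E\sum_{\rm windows}\Big[\frac{a^2m^2}{4V}+\frac{c_{\rm I}}{4n}-\varepsilon-\frac{\varepsilon^2}8\Big].\tag{4}$$

**Step 3: the noisy run.** Put $w(t)=\frac1n\sum_kz_k(t)^2$. For a point $x$ with $z=\langle e,x-u\rangle$, averaging over $\xi_t$ gives
$$\mathbb E\,\phi_{4\xi_te}(x-x_2(t))=z_2(z-z_2)+\tfrac12(z-z_2)^2=\tfrac12(z^2-z_2^2).$$
So the term of agent 2 adds $w(t)/2$ to the expected score at $u$. When agent 1 receives $ase$, its term adds at least
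$$as\bar z(t)-a^2/8\ge-w(t)/4-9a^2/8 .$$
Let $W$ be the expectation of $\sum_{t\le m+1}w(t)$ given the earlier windows. Then
$$\mathbb EG_{\rm II}\ge\mathbb E\sum_{\rm windows}\Big[\frac W4+\frac{c_{\rm II}}{4n}-\frac{9\varepsilon^2}8\Big].\tag{5}$$

**Step 4: every window is costly in one run.** Condition on the earlier windows. Let $\pi_{\rm I},\pi_{\rm II}$ be the probabilities that the two runs are interrupted by $m$. We claim that
$$\frac{a^2m^2}{4V}+\frac{W+\pi_{\rm I}+\pi_{\rm II}}{4n}\ge\frac1{8n^2}.\tag{6}$$
Under (A), the first term is at least $1/2$. Under (B), $\pi_{\rm I}\ge1/2$. So suppose that (C) holds and (B) fails.

By (F1), agents $2,\dots,n$ have the same records in the two simulations through round $m$. Round 1 may be a contact round, but its iterates do not depend on $s$. Let $v^s(t)$ be the steps of agent 1 in simulation $s$. By (F2),
$$2r(t)=-\frac1n\sum_{\tau<t}\langle e,v^+(\tau)-v^-(\tau)\rangle\qquad(t\le m+1).\tag{7}$$

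Run II, up to the iterates of round $m+1$, is determined by $s$ and $\xi=(\xi_1,\dots,\xi_m)$. Let $\mathcal E_s$ be the set of $\xi$ for which run II with sign $s$ is not interrupted by $m$ and satisfies $\sum_{t\le m+1}\bar z(t)^2<1$.

The sets $\mathcal E_+$ and $\mathcal E_-$ are disjoint. Indeed, suppose that $\xi$ lies in both. By (F1), agents $2,\dots,n$ then take the same steps under both signs. No earlier window contained a synchronization, so agent 1 has the same record as in the corresponding simulation and takes the steps $v^s(t)$. By (F2) and (7), the two trajectories of $\bar z$ in run II differ by $2r$. This difference has Euclidean norm at least 2 by (C), while each trajectory has norm less than 1, a contradiction.

Let $\mathbb P_s$ be the law of $\xi$ given $s$, let $\mathbb U$ be the uniform law, and let $W_s$ be the analogue of $W$ given $s$. A sign with mean $\mu$ has relative entropy at most $\mu^2$ with respect to a fair sign. The chain rule therefore gives
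$$\mathrm{KL}(\mathbb P_s\|\mathbb U)\le\mathbb E_s\sum_{t\le m}z_2(t)^2/16\le nW_s/16 .$$
By Pinsker's inequality, $\mathbb P_s(\mathcal E_s)\le\mathbb U(\mathcal E_s)+\sqrt{nW_s/32}$. Average over $s$, and use Markov's inequality with $\bar z^2\le w$ on the left:
$$1-\pi_{\rm II}-W\le\tfrac12\sum_s\mathbb P_s(\mathcal E_s)\le\tfrac12+\sqrt{nW/32}.$$
If $W+\pi_{\rm II}<1/(2n)$, the left side exceeds $3/4$ and the right side is less than $5/8$. Hence $W+\pi_{\rm II}\ge1/(2n)$, which proves (6).

**Step 5: choosing an outcome.** Let $N$ be the number of windows, and let $\chi_{\rm I},\chi_{\rm II}$ indicate a synchronization in the two extensions. Synchronizations occur only in the last window. Thus, for each run,
$$\mathbb E\sum_{\rm windows}\pi\le\mathbb E\sum_{\rm windows}c+\mathbb E\chi .$$
Add (4) and (5), and apply (6). The error per window is at most $3\varepsilon$, and $\frac1{8n^2}-3\varepsilon=2\kappa$. Since $K-\frac1{4n}\ge K/2$, we obtain
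$$\mathbb E\big[G_{\rm I}+K\chi_{\rm I}+G_{\rm II}+K\chi_{\rm II}\big]\ge\mathbb E\Big[\frac{S^2}{4V}+2\kappa N+\frac K2(\chi_{\rm I}+\chi_{\rm II})\Big].$$
Each of the three stopping conditions makes the last bracket at least $2\kappa K$. So some outcome of one run satisfies $G+K\chi\ge\kappa K$, which is claim 3. ∎

Each use of Lemma 4 multiplies $\det H$ by $1+C_1K$. To use the horizon fully, we want all eigenvalues to reach order $T$ together. When $d$ does not divide the number of uses, we achieve this with oblique directions.

**Lemma 5.** *Let $J\ge d$ be an integer and $q>1$. There are matrices $I=B_0,B_1,\dots,B_J=q^{J/d}I$ such that $\det B_j=q^j$ and each $B_j-B_{j-1}$ is positive semidefinite of rank one.*

The proof is in Appendix B.

**Proof of Theorem 1.** *Upper bound.* If $b<d$, run Algorithm 1 with $\lambda=\sqrt T$ and $\rho=\infty$. Then $\Gamma\le nL^2\sqrt T$, and Lemma 2 applies.

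If $b\ge d$, take $\lambda=T^\theta$ and $\rho=\frac n\beta(1+\beta L^2)T^\theta$. Since $(1-\theta)d=\theta(b+1)$,
$$(1+\beta\rho/n)^{b+1}>(1+\beta L^2)^dT^{(1-\theta)d}\ge(1+\beta L^2T/\lambda)^d .$$
By (2), there are at most $b$ synchronizations, and the regret is $O(T^\theta)$.

*Lower bound.* By monotonicity in $b$, we may assume $J=b+1\ge d$. For an integer $K\ge1$, put
$$K_j=(1+2/\kappa)^jK,\qquad q=1+C_1K_J,\qquad\lambda=32nJ^2K_J .$$
The $K_j$ are integers, and $\sum_{1\le i<j}K_i\le\kappa K_j/2$.

Let $H_j=\lambda B_j$, with $B_j$ from Lemma 5. Write $H_j-H_{j-1}=\tau_je_je_j^\top$ with $\|e_j\|=1$, and put $V_j=1/(e_j^\top H_{j-1}^{-1}e_j)$. The determinant ratio is $1+\tau_j/V_j=q$, so
$$\tau_j=C_1K_JV_j\ge C_1K_jV_j .$$
Moreover,
$$\sum_j\tau_j\le\operatorname{tr}H_J=d\lambda q^{J/d}\le C'K^{1+J/d},$$
where $C'$ depends only on $n,d,b$. Choose $K=\lfloor(T/C')^{d/(d+J)}\rfloor$, so that $\sum_j\tau_j\le T$.

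Start from the empty history and $u=0$. For $j=1,2,\dots$, apply Lemma 4 with $H_{j-1},e_j,K_j$. Extension $j$ takes at most $\tau_j$ rounds and leaves $M\preceq H_j$. The bounds on the movement of $u$ sum to at most $4J\sqrt{K_J/\lambda}=1/\sqrt{2n}$. Thus the hypotheses hold at every stage.

One of the first $b+1$ extensions contains no synchronization. Stop after the first such extension, say the $j$th. Then
$$Q(u)\ge\kappa K_j-\sum_{1\le i<j}K_i\ge\kappa K/2 .$$
Lemma 3 gives regret $\Omega(T^{d/(b+d+1)})$. ∎

**Proof of Theorem 2.** *Upper bound.* Take $\lambda=1$ and $\rho=\frac n\beta(1+\beta L^2T)^{d/b}$. By (2), there are fewer than $b$ synchronizations. Since $d/b\le1$, we have $\rho=O(T^{d/b})$, and Lemma 2 gives the claim.

*Lower bound.* Put
$$J=\Big\lceil\frac{2b}{\kappa d}\Big\rceil,\qquad K=\Big\lfloor\frac{T^{\kappa d/(6b)}}{2C_1}\Big\rfloor,\qquad q=1+C_1K,\qquad\lambda=128nd^2K .$$
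If $c$ is small enough, then $b\le cd\log T$ implies $K\ge4n$.

Start from the empty history, $u=0$ and $H=\lambda I$. Make $J$ sweeps through the $d$ coordinate directions. For each direction, apply Lemma 4 and then multiply the corresponding diagonal entry of $H$ by $q$. This preserves $M\preceq H$.

Since $J+1\le3b/(\kappa d)$ and $q\le2C_1K$, we have $q^{J+1}\le\sqrt T$. So, for $T\ge(128n)^2d^6$, the number of rounds required is at most
$$d\lambda q^J\le128nd^3q^{J+1}\le T .$$
The bounds on the movement of $u$ sum to at most
$$4d\sqrt{K/\lambda}\,\sum_{j\ge0}q^{-j/2}\le8d\sqrt{K/\lambda}=1/\sqrt{2n}.$$

At most $b$ of the $dJ$ extensions contain a synchronization. Hence $Q(u)\ge\kappa KdJ-Kb\ge Kb$. By Lemma 3, the regret is at least $\nu Kb/2$, which has the stated form. ∎

**Remark.** The lower bounds use the network only through (F2). They therefore hold with exact averaging in every round. They also hold for any prescribed sequence of doubly stochastic matrices, including periodic averaging.

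## 6. An Example

Theorem 1 shows that no private step rule in our class beats $\sqrt T$. The particular rule of [1] does worse. In dimension one, it is
$$v_i(t)=\frac{g_i(t)}{\beta\big(\epsilon_0+\sum_{s\le t}g_i(s)^2\big)},\qquad\epsilon_0>0,$$
where $g_i(t)$ is the observed derivative. Take $\mathcal X=[-1,1]$, two agents, $p_{ij}=1/2$, and the time-invariant losses
$$f_1(x)=\tfrac12(x+21)^2,\qquad f_2(x)=\tfrac12(x-3)^2 .$$
They are admissible with $L=22$, $\Lambda=1$ and $\alpha=1/484$. Their sum is minimized over $\mathcal X$ at $-1$.

Since $g_1\in[20,22]$ and $g_2\in[-4,-2]$, for all large $t$ we have
$$0<v_1(t)\le\frac{0.055}{\beta t},\qquad\frac{0.1}{\beta t}\le-v_2(t)\le\frac1{\beta t}.$$
Put $\Delta_t=1-\bar x(t)$. Then
$$\Delta_{t+1}\le\tfrac12(\Delta_t+v_1(t))+\tfrac12\max\{\Delta_t+v_2(t),0\}\le\max\Big\{\Delta_t-\frac{0.02}{\beta t},\ \frac1{\beta t}\Big\}.$$
The harmonic series diverges, so $\Delta_t\to0$. Both iterates thus converge to $+1$, the worst feasible point.

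Both $R_T$ and the summed local regret of [1] equal $(36+o(1))T$. The regret of agent 1 on its own loss against $-1$ is $(42+o(1))T$. Theorem 1 of [1] would bound this last quantity by $O(\log T)$, because the matrices are scalars and the gradients are bounded away from zero. (That paper uses one symbol for the dimension and the number of agents, but its algorithm does not require them to be equal.)

## 7. Conclusion and Discussion

For deterministic methods of the form (1), private curvature estimates do not improve on the worst-case rate of gradient descent. A fixed budget of $b$ synchronizations gives exactly the exponent $\min\{1/2,d/(b+d+1)\}$. For large $T$, regret $O(d\log T)$ takes order $d\log T$ synchronizations.

We have not optimized the dependence on $n$ or on the spectral gap. The lower bounds do not cover randomized rules, or rules that read the iterates between synchronizations. Whether private randomness improves the exponent against an oblivious adversary remains open.

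## Appendix

### A. Proof of Lemma 2

Fix $u\in\mathcal X$, an agent $k$, and an epoch $E$ with matrix $H$ and common starting point $x^0$. Put
$$\gamma_t^2=\sum_i\|g_i(t)\|_{H^{-1}}^2,\qquad\delta_t^2=\sum_i\|x_i(t)-\bar x(t)\|_H^2,\qquad\Gamma_E=\sum_{t\in E}\gamma_t^2 .$$
Since $y_i(t)\in\mathcal X$, we have $\|\tilde x_i(t+1)-y_i(t)\|_H\le\|g_i(t)\|_{H^{-1}}$. Hence $\delta_{t+1}\le\sigma\delta_t+\gamma_t$ within the epoch. The epoch starts with $\delta=0$, so Young's convolution inequality gives
$$\sum_{t\in E}\delta_t^2\le\Gamma_E/(1-\sigma)^2.\tag{8}$$

Suppress the argument $t$. Smoothness and Lemma 1 give
$$f_{t,i}(x_k)-f_{t,i}(u)\le\langle g_i,y_i-u\rangle+\langle g_i,x_k-y_i\rangle+\tfrac\Lambda2\|x_k-x_i\|^2-\tfrac\beta2\langle g_i,x_i-u\rangle^2 .$$
Both $\sum_i\|x_k-y_i\|_H^2$ and $\sum_i\|x_k-x_i\|_H^2$ are at most $(n+1)\delta_t^2$. Since $H\succeq I$, the second and third terms sum over $i$ to at most
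$$\sqrt{n+1}\,\gamma_t\delta_t+\tfrac\Lambda2(n+1)\delta_t^2 .$$
For the first term, nonexpansiveness of $\Pi^H$ and double stochasticity give
$$2\sum_i\langle g_i,y_i-u\rangle\le\sum_i\|x_i(t)-u\|_H^2-\sum_i\|\tilde x_i(t+1)-u\|_H^2+\gamma_t^2 .$$

Sum over $t\in E$ and use (8). The regret of the epoch is at most
$$\tfrac n2\|x^0-u\|_H^2-\tfrac12\psi(u)+C_0\Gamma_E,\qquad C_0=\frac12+\frac{\sqrt{n+1}}{1-\sigma}+\frac{\Lambda(n+1)}{2(1-\sigma)^2},$$
where $\psi$ is formed in the last round of the epoch.

The function $\psi$ is nonnegative, has Hessian $2nH'$, and is minimized over $\mathcal X$ at $x'$. Therefore $\psi(u)\ge n\|x'-u\|_{H'}^2$. The epoch bounds telescope to $R_T\le n\lambda/2+C_0\Gamma$.

For $Z\succeq0$, we have $\det(I+Z)\ge1+\operatorname{tr}Z$. So each synchronization multiplies $\det H$ by at least $1+\beta\rho/n$. Since always $H\preceq(\lambda+\beta L^2T)I$, the first inequality in (2) follows. In each epoch, an agent contributes less than $\rho$ to $\Gamma$ before the last round and at most $L^2$ in that round. This gives the second inequality. ∎

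### B. Proof of Lemma 5

Put $h=J/d\ge1$. We construct $B_j$ with eigenvalues $q^{\omega_{j,1}},\dots,q^{\omega_{j,d}}$, where
$$\omega_{j,i}=\min\{h,\max\{0,\ j-(i-1)h\}\}.$$
These exponents sum to $j$. They all equal 0 for $j=0$ and $h$ for $j=J$.

Since $h\ge1$, at most two exponents change between $j-1$ and $j$. If only one changes, increase the corresponding eigenvalue.

Otherwise a pair $(h-x,0)$ becomes $(h,1-x)$ for some $x\in(0,1)$. In the plane of the corresponding eigenvectors of $B_{j-1}$, let $U_\varphi$ be the rotation by $\varphi$, and put
$$Z_\varphi=U_\varphi\operatorname{diag}(q^h,q^{1-x})U_\varphi^\top-\operatorname{diag}(q^{h-x},1).$$
Its trace is positive and independent of $\varphi$. Also $\det Z_0>0$, while
$$\det Z_{\pi/2}=(q^{1-x}-q^{h-x})(q^h-1)\le0 .$$
By continuity, some $Z_\varphi$ has determinant zero, and is therefore positive semidefinite of rank one. Add it to $B_{j-1}$ to obtain $B_j$. ∎
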